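# Sharp Constant Steplength Thresholds for the Modified Dai-Liao and Li-Tang-Wei Conjugate Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified Dai-Liao and modified Li-Tang-Wei methods generate descent directions whatever the steplength. We ask how large a constant steplength can be if convergence is to hold for every function of a given class and every starting point. For $\mu$-strongly convex functions with $L$-Lipschitz gradient in at least two variables, the threshold is $(16+o(1))\mu/L^2$ as $L/\mu\to\infty$. For the quadratics in this class, it has exact order $\mu/L^2$ in three or more variables, and exact order $\mu^{1/2}/L^{3/2}$ in two variables. In particular, no steplength that depends on $L$ alone works for all strictly convex quadratics in the plane. The results also hold for the three-term Hestenes-Stiefel method.

## 1. Introduction

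Let $f:\mathbf R^n\to\mathbf R$ be continuously differentiable, with gradient $g$. Conjugate gradient-type methods for the problem

$$\min_{x\in\mathbf R^n} f(x) \tag{1.1}$$

move from $x_k$ along a direction $d_k$ with a steplength $\alpha_k>0$:

$$x_{k+1}=x_k+\alpha_kd_k. \tag{1.2}$$

We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$, and $y_k=g_{k+1}-g_k$.

Zhang, Zhou, and Li [1, 2] added a third term to the Polak-Ribière-Polyak (PRP) and Hestenes-Stiefel (HS) directions, so that $g_k^Td_k=-\|g_k\|^2$ for all steplengths. Zhang, Xiao, and Wei [3] applied this device to the formulas of Dai and Liao [4] and of Li, Tang, and Wei [5], and obtained the methods MDL and MLTW. They stress that descent needs no line search. Their convergence theorems do use one, namely

$$f_{k+1}-f_k\le-\delta\alpha_k^2\|d_k\|^2,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\qquad 0<\delta<\sigma<1. \tag{1.3}$$

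These conditions can be incompatible. For $f(x)=\mu x^2/2$ they read $(1-\sigma)/\mu\le\alpha_k\le2/(\mu+2\delta)$, which fails for small $\mu$. It is therefore natural to ask whether the search can be removed. *For which constant steplengths do MDL and MLTW converge?*

The closest earlier results are the following. Sun and Zhang [6] replaced the line search in several two-term methods by a steplength formula that depends on $d_k$. Dai [7] proved convergence of the PRP method when the steplength is a small constant multiple of $1/L$, where $L$ is a Lipschitz constant of $g$. Cheng and Zhang [8] proved convergence of the three-term HS method on strongly convex functions under the Armijo search. We have found no threshold for constant steplengths in the three-term HS, MDL, or MLTW method.

The difficulty is that the PRP correction to $-g_k$ shrinks with the previous step, whereas the corrections in these methods do not. For a $\mu$-strongly convex function with $\kappa=L/\mu$, the usual estimate $\|d_k\|\le(1+2\kappa)\|g_k\|$ certifies only steplengths of order $\mu^2/L^3$.

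We obtain the following thresholds for large $\kappa$. Below them, both methods converge linearly from every starting point. For every steplength above them, both fail for some function of the class and some starting point, with $d_0=-g_0$.

| Class of functions | Threshold | Result |
|---|---|---|
| Strongly convex, $n\ge2$ | $(16+O(\kappa^{-1/2}))\,\mu/L^2$ | Theorem 3.3 |
| Quadratic, $n\ge3$ | $\mu/L^2$, up to absolute constants | Theorems 3.3 and 4.3 |
| Quadratic, $n=2$ | $\mu^{1/2}/L^{3/2}$, up to absolute constants | Theorem 5.3 |

For steepest descent, the threshold is $2/L$ in all three cases.

Our counterexample for the first class is a cycle. Cycles were used against the heavy-ball method by Lessard, Recht, and Packard [9] and by Goujaud, Taylor, and Dieuleveut [10]. From [10] we borrow the idea of building the function from the squared distance to a polygonal set.

Section 2 recalls the two methods and collects some elementary facts. Sections 3, 4, and 5 treat the three classes in turn.

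## 2. The Two Methods with a Constant Steplength

The following assumption is in force throughout.

*Assumption 2.1.* The function $f$ is $\mu$-strongly convex on $\mathbf R^n$ and its gradient is $L$-Lipschitz, where $0<\mu\le L$.

We denote this class by $\mathcal F^n_{\mu,L}$, its quadratic members by $\mathcal Q^n_{\mu,L}$, and the minimum of $f$ by $f^*$. It is standard [11, Section 2.1] that

$$\mu\|s_k\|^2\le s_k^Ty_k\le L\|s_k\|^2,\qquad \|y_k\|^2\le(L+\mu)s_k^Ty_k-\mu L\|s_k\|^2. \tag{2.1}$$

### 2.1. Search Directions

Both methods of [3] take $d_0=-g_0$ and, with a parameter $t\ge0$,

$$d_{k+1}=-g_{k+1}+\frac{g_{k+1}^T(\hat y_k-ts_k)}{d_k^T\hat y_k}\,d_k-\frac{g_{k+1}^Td_k}{d_k^T\hat y_k}\,(\hat y_k-ts_k). \tag{2.2}$$

MDL uses $\hat y_k=y_k$. MLTW uses $\hat y_k=y_k+\max\{\lambda_k,0\}s_k$, where

$$\lambda_k=\frac{2(f_k-f_{k+1})+(g_k+g_{k+1})^Ts_k}{\|s_k\|^2}.$$

Since $s_k$ is parallel to $d_k$, the multiples of $s_k$ in the two numerators cancel. Hence

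$$d_{k+1}=-g_{k+1}+\vartheta_k\,\frac{s_ky_k^T-y_ks_k^T}{s_k^Ty_k}\,g_{k+1},\qquad \vartheta_k=\frac{s_k^Ty_k}{s_k^T\hat y_k}\in(0,1]. \tag{2.3}$$

Thus $t$ has no effect, and MDL is the three-term HS method of [2]. MLTW makes the same update as MDL whenever $\lambda_k\le0$. In particular, this happens when $f$ is quadratic on the segment $[x_k,x_{k+1}]$.

*Algorithm 2.2 (MDL or MLTW with a constant steplength).*

*Step 1.* Choose $x_0$ and $\alpha>0$. Put $d_0=-g_0$ and $k=0$.

*Step 2.* Stop if $g_k=0$.

*Step 3.* Put $x_{k+1}=x_k+\alpha d_k$ and obtain $d_{k+1}$ from (2.2).

*Step 4.* Increase $k$ by one and return to Step 2.

All statements below apply to both versions of the algorithm. When $n=2$, we identify $\mathbf R^2$ with $\mathbf C$ and keep the notation $a^Tb$ for the real inner product.

**Lemma 2.3.** *Let $R=(L+\mu)/(2\sqrt{\mu L})$ and $c_k=s_k^Ty_k/\|s_k\|^2$. Then*

$$g_k^Td_k=-\|g_k\|^2,\qquad \|d_k\|\le R\|g_k\|,\qquad \|d_{k+1}\|^2\le\frac L{c_k}\|g_{k+1}\|^2. \tag{2.4}$$

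*If $n=2$, $\vartheta_k=1$, and $g_{k+1}\ne0$, then $d_{k+1}$ is the only complex number such that*

$$g_{k+1}^Td_{k+1}=-|g_{k+1}|^2,\qquad \frac{d_{k+1}s_k}{g_{k+1}y_k}\in\mathbf R. \tag{2.5}$$

*Proof.* The matrix $s_ky_k^T-y_ks_k^T$ is skew-symmetric, and its squared norm is $\|s_k\|^2\|y_k\|^2-(s_k^Ty_k)^2$. This gives the identity in (2.4). With (2.1), it also gives

$$\frac{\|d_{k+1}\|^2}{\|g_{k+1}\|^2}\le\frac{\|s_k\|^2\|y_k\|^2}{(s_k^Ty_k)^2}\le\frac{(L+\mu)c_k-\mu L}{c_k^2}\le\min\Big\{R^2,\frac L{c_k}\Big\}.$$

In the plane, (2.3) with $\vartheta_k=1$ reads $d_{k+1}=-g_{k+1}\,(y_k/s_k)/\operatorname{Re}(y_k/s_k)$. This is equivalent to (2.5). □

The same constant $R$ appears in the analysis of PRP with exact line search by Das Gupta et al. [12].

### 2.2. Safe Steplengths

We call $\alpha$ *safe* for a class if, for every $f$ in the class and every $x_0$, Algorithm 2.2 stops at or converges to the minimizer. Three reductions will be used.

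(R1) The pairs $(f,\alpha)$ and $(cf,\alpha/c)$ give the same iterates for every $c>0$.

(R2) A counterexample extends to higher dimensions. Add $\mu\|x'\|^2/2$ in the new variables $x'$ and start with $x'=0$.

(R3) If $\alpha L>2$, the iterates for $L\|x\|^2/2$ are unbounded from any $x_0\neq0$. Counterexamples are therefore needed only for $\alpha L\le2$.

For $f(x)=x^TAx/2$, one step of either method maps $(g,d)$ to

$$g'=g+\alpha Ad,\qquad d'=-g'+\frac{g'^TAd}{q}\,d+\frac pq\,Ad, \tag{2.6}$$

where $q=d^TAd$ and $p=\|g\|^2-\alpha q=-g'^Td$. This map is homogeneous of degree one in $(g,d)$.

## 3. Strongly Convex Functions

A direction can be long only if the preceding step met little curvature. We exploit this by estimating two steps together.

**Lemma 3.1.** *Put $a=\alpha L$. Suppose that $aR<1$ and*

$$\Gamma:=1+(1-aR)^2-a(1+aR)^2\Big(1+\frac{R^2}2\Big)>0.$$

*Then $f_{k+2}-f^*\le(1-2\alpha\mu\Gamma)(f_k-f^*)$ for all $k$.*

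*Proof.* By (R1), we may take $L=1$. Define $e_k$ by

$$f_{k+1}-f_k=-\alpha\|g_k\|^2+\alpha^2e_k\|g_k\|^2.$$

Convexity and the Lipschitz condition give $0\le f_{k+1}-f_k-g_k^Ts_k\le\min\{c_k,1/2\}\|s_k\|^2$. By (2.4),

$$0\le e_k\le R^2\min\{c_k,\tfrac12\},\qquad 0\le e_{k+1}\le\tfrac12\min\{R^2,1/c_k\}.$$

It follows that $e_k+e_{k+1}\le1+R^2/2$. This is immediate if $c_k\le R^{-2}$ or $c_k\ge1/2$. In between, the sum is at most $R^2c_k+1/(2c_k)$, a convex function of $c_k$ that equals $1+R^2/2$ at both endpoints.

Moreover, $\|g_{k+1}-g_k\|\le aR\|g_k\|$. Adding the two steps therefore gives $f_{k+2}\le f_k-\alpha\Gamma\|g_k\|^2$. Finally, $\|g_k\|^2\ge2\mu(f_k-f^*)$. □

The next lemma shows that this estimate is asymptotically exact.

**Lemma 3.2.** *There is a constant $C_1$ with the following property. For every sufficiently small $\epsilon>0$, there are $f\in\mathcal F^2_{\epsilon^4,\,4\epsilon^2(1+C_1\epsilon)}$ and $x_0$ such that, with $\alpha=1$, the iterates $x_1,x_2,\ldots$ cycle through four nonstationary points.*

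*Proof.* *The cycle.* We seek a cycle $x_1,\ x_2,\ x_3=\bar x_1,\ x_4=\bar x_2$ with gradients $g_1,g_2,\bar g_1,\bar g_2$. With real unknowns $a,z,p,m$, put

$$s_1=-(1+i\epsilon p),\quad s_2=1-\frac i\epsilon,\quad g_1=a+i\epsilon z,\quad y_1=\epsilon^4m-2i\epsilon^3,$$

and $g_2=g_1+y_1$, $y_2=\bar g_1-g_2$. Let $x_1=i(1/\epsilon+\epsilon p)/2$ and $x_2=x_1+s_1$, so that $x_2+s_2=\bar x_1$.

By (2.5) and symmetry, the data are consistent with MDL if

$$g_1^Ts_1=-|g_1|^2,\qquad g_2^Ts_2=-|g_2|^2,\qquad \frac{\bar s_1s_2}{\bar g_1y_2}\in\mathbf R,\qquad \frac{s_2s_1}{g_2y_1}\in\mathbf R.$$

In the last two conditions, take arguments modulo $\pi$ and divide by $\epsilon$. Up to analytic remainders of order $\epsilon^2$, the four conditions become

$$a^2-a=0,\qquad a^2+a-z=0,\qquad 1-p+\frac za=0,\qquad 1+p-\frac za-\frac m2=0.$$

This triangular system has the nondegenerate solution $(1,2,3,4)$. The implicit function theorem gives an exact solution $(a,z,p,m)=(1,2,3,4)+O(\epsilon^2)$.

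*The function.* Put $\mu_0=\epsilon^4(1+\epsilon)$ and $e=y_1-\mu_0s_1$. Then $e^Ts_1=\epsilon^4(1-\epsilon+O(\epsilon^2))$ and $|e|^2=4\epsilon^6(1+O(\epsilon^2))$. Define

$$\ell=\frac{|e|^2}{e^Ts_1}=4\epsilon^2(1+\epsilon+O(\epsilon^2)),\qquad u=-\frac e{|e|},\qquad H=\mu_0I+\ell uu^T.$$

Thus $Hs_1=y_1$, $\operatorname{Re}u=O(\epsilon)$, and $\operatorname{Im}u=1+O(\epsilon^2)$. Choose the real number $\rho$ so that $b=g_1-\mu_0x_1-\ell\rho u$ is real. This gives

$$\rho=\frac1{2\epsilon}-\frac12+O(\epsilon).$$

Let $\mathcal C$ be the intersection of the half-plane $\{x:u^T(x-x_1)+\rho\le0\}$ with its mirror image in the real axis. Put

$$\tilde f(x)=b\operatorname{Re}x+\frac{\mu_0}2|x|^2+\frac\ell2\operatorname{dist}(x,\mathcal C)^2.$$

Half the squared distance to a closed convex set is convex and has a 1-Lipschitz gradient. Hence $\tilde f\in\mathcal F^2_{\mu_0,\mu_0+\ell}$. Also $\tilde f(\bar x)=\tilde f(x)$.

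A point of the disc $|x-x_1|\le2$ lies outside the first half-plane. Its projection on that half-plane has imaginary part $1/2+O(\epsilon)>0$, and so belongs to $\mathcal C$. On this disc, therefore, $\operatorname{dist}(x,\mathcal C)=u^T(x-x_1)+\rho$ and

$$\nabla\tilde f(x)=g_1+H(x-x_1).$$

So $\tilde f$ has the prescribed gradients at all four points, and $\lambda_1=0$. Since $\tilde f(x_3)=\tilde f(x_1)$, we also have

$$\lambda_2|s_2|^2=(g_1+g_2)^Ts_1+(g_2+\bar g_1)^Ts_2=-10\epsilon^2+O(\epsilon^4)<0.$$

By symmetry, $\lambda_3=\lambda_1$ and $\lambda_4=\lambda_2$. Hence MLTW follows the same cycle.

*The starting point.* Put

$$\omega=-\frac{s_1}{g_1}=1+O(\epsilon),\qquad g_0=\frac{g_1}{1-\epsilon^3\omega},\qquad x_0=x_1+g_0.$$

Since $g_0=-s_1-i\epsilon+O(\epsilon^2)$, we have $Hg_0=-2i\epsilon^3+O(\epsilon^4)$. Thus

$$v:=g_0-\nabla\tilde f(x_0)=\epsilon^3\omega g_0-Hg_0=\epsilon^3(1+2i)+O(\epsilon^4).$$

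In particular, $v^Tg_0=\epsilon^3(1+O(\epsilon))$. Define

$$f(x)=\tilde f(x)+\frac{\max\{v^T(x-x_1),0\}^2}{2v^Tg_0}.$$

The added term is convex, and its gradient has Lipschitz constant $O(\epsilon^3)$. So $f$ lies in the stated class. The term and its gradient vanish on the cycle, because both coordinates of $x_j-x_1$ are nonpositive for $1\le j\le4$.

We now have $g(x_0)=g_0$, so the first step ends at $x_1$. The function $f$ is quadratic along this step, and $y_0/s_0=\epsilon^3\omega$. By (2.5), both methods give $d_1=s_1$. □

**Theorem 3.3.** *There are absolute constants $C$ and $\kappa_0$ such that the following hold for $\kappa\ge\kappa_0$ and $n\ge2$.*

(i) *Every $\alpha\le(16-C\kappa^{-1/2})\mu/L^2$ is safe for $\mathcal F^n_{\mu,L}$, and the convergence is R-linear.*

(ii) *No $\alpha\ge(16+C\kappa^{-1/2})\mu/L^2$ is safe for $\mathcal F^n_{\mu,L}$.*

*Proof.* Put $\theta=\alpha L^2/\mu$. For $\theta\le16$ we have $aR=O(\kappa^{-1/2})$ and $\Gamma=2-\theta/8+O(\kappa^{-1/2})$. So Lemma 3.1 gives (i).

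For (ii), assume $\alpha L\le2$ and put $\epsilon=(\alpha\mu)^{1/4}\le(2/\kappa)^{1/4}$. Then $\epsilon=\theta^{1/4}\kappa^{-1/2}$ and $\alpha L=\theta^{1/2}\epsilon^2$. If $f$ is the function of Lemma 3.2, then $f/\alpha\in\mathcal F^2_{\mu,L}$ provided that

$$4\theta^{-1/2}+4C_1\theta^{-1/4}\kappa^{-1/2}\le1.$$

The left side decreases with $\theta$. The inequality holds at $\theta=16+C\kappa^{-1/2}$ if first $C$ and then $\kappa_0$ are chosen large. Now apply (R1) and (R2). □

## 4. Quadratic Functions of Three or More Variables

The function in Lemma 3.2 is not quadratic. In this section we show that a third variable makes the order $\mu/L^2$ necessary even for quadratics.

Let $A=\operatorname{diag}(\alpha\nu,B)$ with $B=\operatorname{diag}(\epsilon,1)$, where $\epsilon,\nu>0$. We write a state of (2.6) as

$$g=\gamma\,(1,\sqrt\alpha\,z),\qquad d=\gamma\,(-c,\sqrt\alpha\,v),\qquad z,v\in\mathbf R^2. \tag{4.1}$$

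The identity in (2.4) forces $c=1+\alpha z^T(z+v)$. So $d=-g$ exactly when $v=-z$. Subscripts on vectors denote coordinates in this section.

**Lemma 4.1.** *Fix $\epsilon>0$. Two steps of (2.6) replace $(z,v)$ by $(z',v')=\mathcal T(z,v)$ and multiply $\gamma$ by $1-\alpha^2\nu E(z,v)$. Here $\mathcal T$ and $E$ are rational in $(z,v,\alpha,\nu)$, and analytic at all points with $v\ne0$ and $\alpha=\nu=0$. At such points, with $W=Bv/(v^TBv)$ and $Q=W^TBW$,*

$$z'=z+BW,\qquad v'=-z'+\frac{z'^TBW}Q\,W+\Big(\frac1Q-1\Big)BW,\qquad E=2+z^TW. \tag{4.2}$$

*Proof.* Take $\gamma=1$. Write $X\doteq Y$ if $X$ is rational in $(z,v,\alpha,\nu)$, analytic at the points in question, and equal to $Y$ there.

In the first step, $q=\alpha(\nu c^2+v^TBv)$ and $p\doteq1$. The coefficient of $d$ in (2.6) is $\doteq z^TW$. The new gradient is $(1-\alpha^2\nu c,\ \sqrt\alpha(z+\alpha Bv))$. The new direction is $(-\hat c,\ \hat W/\sqrt\alpha)$, where $\hat c\doteq1+z^TW$ and $\hat W\doteq W$.

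In the second step, the gradient becomes

$$\big(1-\alpha^2\nu(c+\hat c),\ \sqrt\alpha\,(z+\alpha Bv+B\hat W)\big).$$

Here $\alpha q\doteq Q>0$ and $p\doteq1-Q$. The coefficient of the old direction, divided by $\alpha$, is $\doteq(z+BW)^TBW/Q$. Substitute these in (2.6) and divide by the first coordinate of the gradient. This gives (4.2), with $E=c+\hat c$. □

**Lemma 4.2.** *There are constants $0<\delta_0\le\epsilon<1$ such that, for all $\alpha,\nu\in(0,\delta_0]$, Algorithm 2.2 has an unbounded run on the quadratic with Hessian $\operatorname{diag}(\alpha\nu,\epsilon,1)$.*

*Proof.* We construct an orbit from blocks of five double steps. We first take $\alpha=\nu=0$ and study (4.2) for small $\epsilon$.

*Three kinds of double step.* In each case below, the image under $\mathcal T$ extends analytically to $\epsilon=0$ as a function of $\epsilon$, $z$, and the parameters that describe $v$.

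(a) For $e\in\mathbf R^2$ with $e_1\ne0$, let

$$v=V_\epsilon(e):=\frac{(\epsilon e_1,\ \epsilon^3e_2)}{e_1^2+\epsilon^3e_2^2}.$$

Then $W=(e_1/\epsilon,e_2)$, $BW=e$, and $1/Q=\epsilon/(e_1^2+\epsilon e_2^2)$. Hence

$$E=2+\frac{z_1e_1}\epsilon+z_2e_2. \tag{4.3}$$

At $\epsilon=0$ we get $z'=z+e$ and $v_2'=-z_2-2e_2$. In particular, $z_2'+v_2'=-e_2$.

(b) Let $v_2\ne0$. At $\epsilon=0$ we get $W=(0,1/v_2)$ and

$$z'=(z_1,\ z_2+1/v_2),\qquad v'=(-z_1,\ \mathcal B(v_2)).$$

Here $\mathcal B(r)=r-1/r$ is Boole's transformation. The sum $z_2+v_2$ is preserved.

(c) For $u\omega\ne0$, let $v=U_\epsilon(u,\omega):=(u,\ \epsilon u^2\omega)$. Then $W=(1/u,\omega)/(1+\epsilon u^2\omega^2)$. At $\epsilon=0$ we get

$$z'=(z_1,\ z_2+\omega),\qquad v'=\Big(-z_1+\frac{z_2+\omega}{\omega u},\ \frac1\omega-\omega\Big).$$

In cases (b) and (c), $E$ stays bounded as $\epsilon\to0$.

*One block.* Let $S=\operatorname{diag}(-1,1)$. For all values of the parameters, $\mathcal T$ commutes with $(z,v)\mapsto(Sz,Sv)$, and $E$ is invariant under this reflection. Given $z$ and $e^+$, consider the system

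$$\mathcal T^4(z,V_\epsilon(e))=(\hat z,U_\epsilon(u,\omega)),\qquad \mathcal T(\hat z,U_\epsilon(u,\omega))=(Sz^+,SV_\epsilon(e^+)). \tag{4.4}$$

It has eight scalar equations, and its unknowns $e,\hat z,u,\omega,z^+$ have eight coordinates. We take the five double steps to be of kinds (a), (b), (b), (b), (c). At $\epsilon=0$, the system is equivalent to

$$\begin{gathered}\mathcal B^3(-z_2-2e_2)=0,\qquad \hat z_2=-e_2,\qquad \omega=1/\omega,\qquad z_2^+=\hat z_2+\omega,\\ \hat z_1=z_1+e_1=-u=-z_1^+,\qquad \hat z_1=\frac{z_2^+}{\omega u}.\end{gathered} \tag{4.5}$$

Let $b$ be the positive solution of $\mathcal B(b)=(1+\sqrt5)/2$. Then $\mathcal B^2(b)=1$ and $\mathcal B^3(b)=0$. Since $\mathcal B(2)<\mathcal B(b)<\mathcal B(3)$, we have $\Delta:=b-2\in(0,1)$. Define the boxes

$$\mathcal Z=[-\Delta/4,1]^2,\qquad \mathcal Z^+=[\Delta/4,1]^2,\qquad \mathcal K=[-2,-\Delta/10]^2.$$

For $(z,e^+)\in\mathcal Z\times\mathcal K$, a solution of (4.5) is given by

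$$e_2=-\frac{z_2+b}2,\quad \omega=-1,\quad z_2^+=\frac{z_2+\Delta}2,\quad u=z_1^+=\sqrt{z_2^+},\quad e_1=-z_1-u.$$

We have $3\Delta/8\le z_2^+\le z_1^+<1$, so $(e,z^+)$ lies in the interior of $\mathcal K\times\mathcal Z^+$.

The Jacobian with respect to the unknowns is nonsingular. Indeed, the first line of (4.5) determines $e_2,\hat z_2,\omega,z_2^+$ in turn as simple roots, since $\mathcal B'>0$. After linear elimination, the second line reduces to $u-z_2^+/u=0$, whose root is also simple.

By the implicit function theorem and compactness, for small $\epsilon>0$ the system (4.4) has a nearby nondegenerate solution, continuous on $\mathcal Z\times\mathcal K$. Fix $\epsilon$ so small that three conditions hold:

- $(e,z^+)$ remains in the interior of $\mathcal K\times\mathcal Z^+$;
- $-V_\epsilon(\mathcal K)\subset\mathcal Z$;
- the five values of $E$ have sum at most $-3$ whenever $z\in\mathcal Z^+$.

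The last condition can be met by (4.3), because $z_1e_1\le-\Delta^2/40$ in that case.

All five states of the block now have $v\ne0$. By Lemma 4.1, we may apply the implicit function theorem again, with $\alpha,\nu$ as parameters. There is $\delta_0\in(0,\epsilon]$ such that, for $\alpha,\nu\in(0,\delta_0]$, the solution of (4.4) defines a continuous map

$$\Psi:\mathcal Z\times\mathcal K\to\mathcal K\times\mathcal Z^+,\qquad \Psi(z,e^+)=(e,z^+).$$

If $\delta_0$ is small enough, every block with $z\in\mathcal Z^+$ multiplies $\gamma$ by at least $1+\alpha^2\nu$.

*Linking the blocks.* Map a sequence $(z^j,e^j)_{j\ge0}$ in $\mathcal Z\times\mathcal K$ to the sequence $(\tilde z^j,\tilde e^j)_{j\ge0}$ given by

$$\tilde z^0=-V_\epsilon(e^0),\qquad (\tilde e^j,\tilde z^{j+1})=\Psi(z^j,e^{j+1}).$$

In the product topology, this is a continuous self-map of a compact convex set. By the Schauder-Tychonoff theorem, it has a fixed point.

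For this fixed point, (4.4) shows that the states $(S^jz^j,S^jV_\epsilon(e^j))$ lie on one orbit of $\mathcal T$. The first state has $v=-z$, so the orbit is a run of Algorithm 2.2. Since $z^j\in\mathcal Z^+$ for $j\ge1$, the factor $\gamma$ grows geometrically. □

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. If $n\ge3$ and $\alpha\ge C\mu/L^2$, then Algorithm 2.2 has an unbounded run on some $f\in\mathcal Q^n_{\mu,L}$.*

*Proof.* Assume $\alpha L\le2$ and take $C=4\delta_0^{-3}$. Put $a=\delta_0\alpha L/2$ and $\nu=\alpha\mu/a^2$. Then $a,\nu\le\delta_0$, so Lemma 4.2 applies with steplength $a$. By (R1), the steplength $\alpha$ has an unbounded run for the Hessian

$$\frac a\alpha\operatorname{diag}(a\nu,\epsilon,1).$$

Its smallest eigenvalue is $\mu$ and its largest is $\delta_0L/2\le L$. Now apply (R2). □

## 5. Quadratic Functions of Two Variables

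After a translation, a rotation, and (R1), we may take $f(x)=x^TAx/2$ with $A=\operatorname{diag}(\mu,1)$ and $0<\mu\le1$. Let $z$ and $w$ be the second coordinates of $g$ and $d$, and put $\rho=\mu\|d\|^2$. Then

$$q=(1-\mu)w^2+\rho,\qquad g'^TAd=-\mu p+(1-\mu)z'w.$$

Hence, for $w\ne0$, (2.6) gives

$$w'=\frac{(1-\mu)pw-\rho z'}q=\Big(1-\frac\rho q\Big)\frac pw-\frac\rho q\,z'. \tag{5.1}$$

So $w'$ is a convex combination of $p/w$ and $-z'$. This leads to a potential that controls the steps on which $f$ increases.

**Lemma 5.1.** *There is an absolute constant $c>0$ such that, if $\alpha\le c\sqrt\mu$, then $f_{2j}\le2(1-\alpha\mu)^jf_0$ for all $j\ge0$.*

*Proof.* Put $G=\|g\|^2$ and $F=g^TA^{-1}g=2f$. Then $G\le F\le G/\mu$ and $F'=F-2\alpha G+\alpha^2q$. Define

$$\psi=\min\Big\{w^2,\ \frac{G^2}{w^2},\ 4\alpha^2F\Big\},\qquad V=F-\psi,$$

with $\psi=0$ if $w=0$. Call a step *long* if $w^2\ge4G$, and *short* otherwise. All asymptotic estimates in this proof are uniform as $\alpha/\sqrt\mu\to0$. By homogeneity, we study one step with $G=1$.

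By (2.4), $\rho\le1$ and $d=-(1+i\tau)g$ with $\tau$ real and $\mu\tau^2\le1/4$. In the norm defined by $A$, we have $\|g\|_A\le1$ and $\|ig\|_A^2=\mu F$. Thus $\big|\sqrt q-|\tau|\sqrt{\mu F}\big|\le1$, and

$$w^2\le q\le w^2+1,\qquad q\le\tfrac94F,\qquad \rho\le\frac{2q+3}F. \tag{5.2}$$

In particular, $\|g'-g\|\le\alpha\sqrt q=o(1)$, so $G'=1+o(1)$.

On a long step, $p/w=1/w-\alpha w+O(\alpha)$ has modulus at most $1/2+o(1)$. By (5.1), $|w'|\le1+o(1)$. Hence a long step is followed by a short one.

Put $\psi_*=\psi$ on a short step and $\psi_*=\psi+\alpha^2w^2-2\alpha$ on a long step. We claim that

$$\psi'\ge\psi_*-o(\alpha). \tag{5.3}$$

First, $\psi_*\le4\alpha^2F=o(1)$. This is clear unless the step is long and $\alpha w^2>2$. In that case $\psi<\alpha/2$, so $\psi_*\le\alpha^2w^2$ and (5.2) applies. Since $F'\ge F-2\alpha$, the third term in the definition of $\psi'$ satisfies (5.3).

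For the other two terms, we may assume $\psi_*>\alpha^{6/5}$, since otherwise (5.3) is trivial. Then $\mu\le1/F\le4\alpha^{4/5}$.

*Long step.* We have $G'^2/w'^2\ge1-o(1)\ge\psi_*$. Also $\rho/q\le3/F$ and $\psi_*\le(1/w-\alpha w)^2$. So (5.1) gives $|w'|\ge\sqrt{\psi_*}-O(\alpha+1/F)$. Using $\sqrt{\psi_*}\le2\alpha\sqrt F$, we get

$$w'^2\ge\psi_*-O\big(\alpha^2\sqrt F+\alpha/\sqrt F\big)=\psi_*-o(\alpha).$$

*Short step.* Here $q<5$, $1-5\alpha\le p\le1$, and $G'=1+O(\alpha)$. Also $|w|>\alpha^{3/5}$, so $\rho\le13/F=o(|w|)$. The first form of (5.1) gives

$$|w'|\ge\frac{(1-o(1))|w|}{w^2+o(|w|)}\ge\frac12-o(1),$$

so $w'^2\ge\psi_*$. The second form gives $|w'|\le\max\{1/|w|,\sqrt{G'}\}$. Therefore

$$\frac{G'^2}{w'^2}\ge(1-O(\alpha))\min\{w^2,1\}\ge\psi_*-o(\alpha).$$

This proves (5.3).

It follows that $V'-V\le o(\alpha)$ on a long step and $V'-V\le-2\alpha+o(\alpha)$ on a short step. At least one of any two consecutive steps is short. For small $c$, therefore,

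$$V_{k+2}\le V_k-\alpha G_k\le(1-\alpha\mu)V_k.$$

Since $F/2\le V\le F$, the lemma follows. □

The next lemma shows that the order $\sqrt\mu$ cannot be increased.

**Lemma 5.2.** *There are constants $\nu>0$, $N_0$, and $0<T_-<T_+$ with the following property. For each integer $N\ge N_0$, there is $\alpha\in[T_-/N,T_+/N]$ for which Algorithm 2.2 has an unbounded run on the quadratic with Hessian $\operatorname{diag}(\nu\alpha^2,1)$.*

*Proof.* We construct a run that is periodic up to scaling. Each period consists of a jump of three steps and a slow return of $2N$ steps. Put $\mu=\nu\alpha^2$. In this proof, $o(1)$ refers to $\alpha,\nu\to0$, with all other parameters in fixed compact sets.

*The normalized recurrence.* Now write $g=\gamma(1,z)$, $d=\gamma(u,w)$, and $G=1+z^2$. By (2.4), $u=-(G+zw)$, so the normalized state is $(z,w)$. One step multiplies $\gamma$ by $1+\mu\alpha u$.

Suppose that $z$, $\alpha w$, and $\alpha/w$ are bounded. Then $\alpha u=O(1)$, $\rho/q=O(\mu(1+w^{-2}))$, and $p/w=G/w-\alpha w+O(\mu)$ for $\gamma=1$. By (5.1), the next normalized state is

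$$z'=z+\alpha w+O(\mu),\qquad w'=\frac Gw-\alpha w+O\big(\mu(1+|w|^{-3})\big). \tag{5.4}$$

Let $(z,w)$ be bounded with $w\le w_*:=-\sqrt\alpha/2$, and put $h=\alpha/|w|\le2\sqrt\alpha$. Then

$$w'=\frac Gw\Big(1-\frac{\alpha w^2}G+O\Big(\frac{\alpha^2}{w^2}\Big)\Big),\qquad G'=G+2\alpha zw+O(\alpha^2).$$

A second application of (5.4) gives

$$\begin{aligned}z''-z&=-h\,(G+w^2)+O(\alpha h),\\ w''-w&=h\,\big(G-w^3(2z+w)/G\big)+O(\alpha h),\\ -\alpha(u+u')&=h\,m(z,w)+O(\alpha h),\end{aligned} \tag{5.5}$$

where $m(z,w)=-2Gw-zw^2-zG$. Up to the stated errors, a double step is thus an Euler step of length $h$ for the smooth system

$$\dot z=-(G+w^2),\qquad \dot w=G-\frac{w^3(2z+w)}G. \tag{5.6}$$

*Solution of the limit system.* Put $\theta=-\arctan(z+w)$ and $\phi=\pi/2-\arctan z-\theta$. Note that $\theta=0$ means $d=-g$. Direct substitution gives

$$z=\cot(\phi+\theta),\qquad w=-\frac{\cos\phi}{\cos\theta\,\sin(\phi+\theta)},\qquad m=\frac{\cos(\phi-\theta)}{\cos^2\theta\,\sin(\phi+\theta)}. \tag{5.7}$$

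The system (5.6) becomes $\dot\phi=1$ and $\dot\theta=w^2/G=\cos^2\phi/\cos^2\theta$. Hence $\Phi(\phi)-\Phi(\theta)$ is constant, where $\Phi(x)=\int_0^x\cos^2r\,dr$.

For $\beta\in I=[1/5,1/3]$ and small $\xi>0$, follow the solution from $(\phi,\theta)=(\beta,\xi-\beta)$ until $\phi=\pi/2$. We call this the *limit curve*. Along it, $w$ is negative until it crosses zero transversally at the end. There $z=-\tan\Theta$, where the final value $\Theta=\Theta(\beta,\xi)$ of $\theta$ satisfies

$$\Phi(\Theta)=\frac\pi4-\Phi(\beta)-\Phi(\beta-\xi).$$

The function $\Theta-\beta$ is strictly decreasing in $\beta$. It changes sign on $I$, because $\Phi(1/5)<\pi/12<\Phi(1/3)$. Denote its zero by $\beta(\xi)$.

Along the limit curve, $|\theta|\le1/2$, and $\sin(\phi+\theta)$ lies between two positive constant multiples of $\xi+\phi-\beta$. Define

$$T=\int_\beta^{\pi/2}|w|\,d\phi,\qquad \Lambda=\int_\beta^{\pi/2}m\,d\phi,\qquad K=\cot\xi+\tan\beta.$$

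By (5.7), $T\to\infty$ and $\Lambda=O(\log(1/\xi))$ as $\xi\to0$, uniformly on $I$. For all small $\xi$, therefore,

$$K\tan\beta-\Lambda\ge1. \tag{5.8}$$

For $\beta=\beta(\xi)$, let $r(\xi)$ be the fraction of the integral $T$ accumulated while $\theta<0$. The remaining part of $T$ is positive and bounded. So $r(\xi)<1$, and $r(\xi)\to1$ as $\xi\to0$. We can therefore fix small numbers $\xi_1<\xi_2$ and a number $r_*$ with

$$r(\xi_2)<r_*<r(\xi_1).$$

Let $\theta_*(\xi)$ be the value of $\theta$ on the curve with $\beta=\beta(\xi)$ when the fraction $r_*$ has been accumulated. This function is continuous, and $\theta_*(\xi_1)<0<\theta_*(\xi_2)$.

Fix $T_\pm$ with $0<T_-<T<T_+$ on $I\times[\xi_1,\xi_2]$. Our unknowns are

$$(\beta,\xi,\alpha)\in\mathcal P:=I\times[\xi_1,\xi_2]\times[T_-/N,T_+/N].$$

*The jump.* Start from the state $(z_X,w_X)$ given by

$$z_X=-\tan\beta,\qquad w_X=\frac{\alpha(1+z_X^2)}K.$$

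By (5.4), the next three states are

$$\Big(z_X+o(1),\ \frac{K+o(1)}\alpha\Big),\qquad (\cot\xi,\ -K)+o(1),\qquad \Big(\cot\xi,\ -\frac{1+\cot^2\xi}K\Big)+o(1).$$

The last of them has $(\phi,\theta)=(\beta,\xi-\beta)+o(1)$. The sum of $\alpha u$ over these three steps is $K\tan\beta+o(1)$.

*The return.* Let $D(z,w)$ be the exact increment of $(z,w)$ in a double step, for $w\le w_*$. We extend it continuously to $w>w_*$ by the artificial rule

$$D(z,w)=\min\{1,\max\{0,2-w/\sqrt\alpha\}\}\,D(z,w_*).$$

Let $(z_0,w_0)$ be the state after the jump, and put $(z_{j+1},w_{j+1})=(z_j,w_j)+D(z_j,w_j)$. Let $\theta_j$ be the corresponding angles, and let $J$ be the first index with $w_J>w_*$. Up to index $J$, this is a true orbit.

We now use the convergence of Euler's method for (5.6), and the fact that $j\alpha=\sum h|w|$ is a Riemann sum. Uniformly on $\mathcal P$, they give:

- $J\alpha=T+o(1)$ and $-\arctan z_J=\Theta+o(1)$;
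- for $j\le J$, the state $(z_j,w_j)$ is within $o(1)$ of the point of the limit curve at which $\int_\beta^\phi|w|=\min\{j\alpha,T\}$;
- the sum of $\alpha u$ over these $2J$ steps is $-\Lambda+o(1)$, and the sum of $|\alpha u|$ is bounded.

By (5.5), $D(z,w_*)=2\sqrt\alpha\,G\,\big((-1,1)+o(1)\big)$. Hence, for $j>J$, the state stays within $O(\sqrt\alpha)$ of $(z_J,w_J)$, and

$$w_j>\sqrt\alpha>w_X>0. \tag{5.9}$$

In particular, each $(z_j,w_j)$ is defined and continuous on $\mathcal P$.

*Closing the orbit.* Put $M=\lfloor r_*N\rfloor$, and let $[\,\cdot\,]_\eta$ denote truncation to $[-\eta,\eta]$. Define continuous functions on $\mathcal P$ by

$$\begin{aligned}H_1&=\Theta-\beta+[-\arctan z_N-\Theta]_\eta,\\ H_2&=\theta_*(\xi)+[\theta_M-\theta_*(\xi)]_\eta,\\ H_3&=w_N-w_X.\end{aligned}$$

Fix $\eta>0$, independently of $N$ and $\nu$, so small that $H_1$ has opposite signs on the two $\beta$-faces and $H_2$ has opposite signs on the two $\xi$-faces.

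Now take $N$ large and $\nu$ small. On the face $\alpha=T_-/N$ we have $N<J$, so $H_3<0$. On the face $\alpha=T_+/N$ we have $N>J$, so $H_3>0$ by (5.9). The Poincaré-Miranda theorem [13] says that, under these sign conditions, the three functions have a common zero.

At this zero, $H_3=0$ and (5.9) force $J=N$. So the orbit is a true one, $N\alpha=T+o(1)$, and the truncation in $H_1$ is inactive. Then $H_1=0$ gives $z_N=z_X$ and $\beta=\beta(\xi)+o(1)$. Consequently $\theta_M=\theta_*(\xi)+o(1)$. The truncation in $H_2$ is therefore inactive too, and $\theta_M=0$.

The normalized orbit thus returns to $(z_X,w_X)$ after $2N+3$ steps, and it contains a state with $d=-g$. We start the algorithm from that state. Over each period, $\log\gamma$ changes by

$$\sum\log(1+\mu\alpha u)=\mu\,\big(K\tan\beta-\Lambda+o(1)\big).$$

This is positive by (5.8), so the run is unbounded. □

We now return to general $\mu$ and $L$.

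**Theorem 5.3.** *There are absolute constants $0<c<C$ such that the following hold for all $0<\mu\le L$.*

(i) *Every $\alpha\le c\,\mu^{1/2}L^{-3/2}$ is safe for $\mathcal Q^2_{\mu,L}$, and $f_{2j}-f^*\le2(1-\alpha\mu)^j(f_0-f^*)$.*

(ii) *For every $\alpha\ge C\mu^{1/2}L^{-3/2}$, Algorithm 2.2 has an unbounded run on some $f\in\mathcal Q^2_{\mu,L}$.*

*Proof.* (i) Let the eigenvalues be $\mu'\le L'$. Then $\alpha L'\le c\sqrt{\mu'/L'}$, so Lemma 5.1 applies after (R1). The odd iterates also converge, by (2.4).

(ii) Assume $\alpha L\le2$. Apply Lemma 5.2 with $N=\max\{N_0,\lceil T_+/(\alpha L)\rceil\}$, and call the resulting steplength $a$. Then $c_1\alpha L\le a\le\alpha L$ for an absolute constant $c_1>0$. By (R1), the steplength $\alpha$ has an unbounded run for the Hessian $\operatorname{diag}(\nu a^3/\alpha,\ a/\alpha)$. Its eigenvalues lie in $[\mu,L]$ as soon as $\nu c_1^3\alpha^2L^3\ge\mu$. □

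**Corollary 5.4.** *Let $\kappa$ be large and $0<\varepsilon\le1/2$. For the best safe constant steplength, the worst-case number of iterations needed to reduce $f-f^*$ by the factor $\varepsilon$ has exact order*

- *$\kappa^2\log(1/\varepsilon)$ on $\mathcal F^n_{\mu,L}$ for $n\ge2$, and on $\mathcal Q^n_{\mu,L}$ for $n\ge3$;*
- *$\kappa^{3/2}\log(1/\varepsilon)$ on $\mathcal Q^2_{\mu,L}$.*

*Proof.* The upper bounds follow from Lemma 3.1 with $\alpha=8\mu/L^2$ and from Theorem 5.3(i). For the lower bounds, Theorems 3.3, 4.3, and 5.3 show that a safe steplength has $\alpha\mu=O(\kappa^{-2})$ in the first case and $\alpha\mu=O(\kappa^{-3/2})$ in the second. For $f=\mu\|x\|^2/2$, we have $f_k=(1-\alpha\mu)^{2k}f_0$. □

Steepest descent with steplength $1/L$ needs only $O(\kappa\log(1/\varepsilon))$ iterations. So, although MDL and MLTW give descent directions without a line search, a constant steplength makes them slower than steepest descent in the worst case. Our counterexamples use specially chosen starting points and exact arithmetic, and we make no claim about typical runs. The leading constants for the two quadratic classes remain undetermined.
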